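# The Price of Random Initialization for Amplitude Flow under the Measurement Distribution Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hand, Leong, and Voroninski derived local convergence of subgradient descent for Amplitude Flow from one uniform matrix inequality, the Measurement Distribution Condition (MDC), and asked about an extension to generic initialization. We determine, up to logarithmic factors, how accurate the MDC must be for such an extension to hold. In dimension $n$, accuracy $o(n^{-1/2})$ suffices. Conversely, for every fixed step size in $(0,1]$, we construct a matrix satisfying the MDC with accuracy $n^{-1/2}\log^{40}n$ for which, with high probability, randomly initialized subgradient descent stays nearly orthogonal to the signal forever. The measurements are noiseless. We also show that every matrix with this accuracy has at least $n^2/\operatorname{polylog}(n)$ rows. Thus the MDC yields local convergence from linearly many measurements, but convergence from a random start only from essentially quadratically many. Our construction makes subgradient descent store its recent history in unused coordinates and feed it back, with a delay, against the instability of the saddle points.

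## 1 Introduction

In real phase retrieval, one observes $y=|Ax_*|$ for a known matrix $A\in\mathbb R^{m\times n}$ and seeks the signal $x_*$ up to sign. We normalize $\|x_*\|=1$ and write $\operatorname{dist}(x,x_*)=\min_\pm\|x\pm x_*\|$. Amplitude Flow [10, 11] is the iteration

$$x_{t+1}\in x_t-\alpha\,\partial f(x_t),\qquad f(x):=\tfrac12\big\||Ax|-y\big\|^2, \tag{1}$$

where $\partial f$ is the Clarke subdifferential and $0<\alpha\le1$.

Hand, Leong, and Voroninski [3] analyze (1) through a deterministic property of $A$. Put $A_x:=\operatorname{diag}(\operatorname{sgn}(Ax))A$ and

$$\Phi_{x,x'}:=\mathbb E\big[\operatorname{sgn}\langle a,x\rangle\operatorname{sgn}\langle a,x'\rangle\,aa^{\mathrm T}\big],\qquad a\sim\mathcal N(0,I_n).$$

The matrix $A$ satisfies the **Measurement Distribution Condition** with constant $\varepsilon$ if

$$\|A_x^{\mathrm T}A_{x'}-\Phi_{x,x'}\|\le\varepsilon\qquad\text{for all }x,x'\in\mathbb R^n.$$

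By [3, Theorem 2], the MDC with constant $0.001$ gives

$$\operatorname{dist}(x_0,x_*)\le0.001\quad\Longrightarrow\quad\operatorname{dist}(x_t,x_*)\le(1-\alpha/2)^t\operatorname{dist}(x_0,x_*). \tag{2}$$

By [3, Proposition 1], a normalized Gaussian matrix with order $n\varepsilon^{-2}\log(1/\varepsilon)$ rows satisfies the MDC with high probability. The authors point out that the MDC controls subgradients everywhere, and they propose extending (2) to generic initialization.

Known guarantees for random initialization come from two kinds of argument. Using an estimate that is uniform in the iterate, Waldspurger [6] proved convergence of alternating projections from order $n^2$ complex Gaussian measurements. Arguments that exploit independence between iterates and measurements need fewer. Zhang [9] lowered Waldspurger's bound to $n^{3/2}\operatorname{polylog}(n)$. Nearly linear bounds hold for gradient descent on the intensity loss [1] and for online stochastic gradient descent on the amplitude loss [5].

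On the negative side, Du et al. [2] constructed smooth functions on which gradient descent needs exponential time to pass a chain of saddles. Wang, Díaz, and Jiang [7] showed that robust phase retrieval can have spurious minima near its population saddles at arbitrarily large sample sizes. The first construction is not a phase retrieval objective, and the second result does not show that a random start is attracted to those minima.

We prove that the MDC cannot give convergence from a random start until its constant is about $n^{-1/2}$. As in [1], the initial point is $x_0\sim\mathcal N(0,I_n/n)$.

**Theorem 1.** *For every $0<\alpha\le1$ there are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, let $x_*\in\mathbb R^n$ be a unit vector, and put $\varepsilon=n^{-1/2}\log^{40}n$. There is a matrix $A$ with at most $n^{11}$ rows that satisfies the MDC with constant $\varepsilon$ and for which, with probability at least $1-C/\log n$ over $x_0$,*

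$$|\langle x_t,x_*\rangle|\le\varepsilon\qquad\text{for all }t\ge0.$$

*Almost surely $f$ is differentiable at every iterate, so the choice of subgradients plays no role.*

Two shorter results complete the picture. The first, a deterministic counterpart of the argument in [6], shows that the exponent $1/2$ is optimal.

**Proposition 1.** *There are absolute constants $C,c>0$ such that the following holds. Suppose $A$ satisfies the MDC with constant $\varepsilon$, and $0<\alpha\le1$. With probability at least $1-C\varepsilon\sqrt n-e^{-cn}$ over $x_0$, we have $\operatorname{dist}(x_t,x_*)\le(1-\alpha/2)^{t-T}$ for all $t\ge T:=C\alpha^{-1}\log(1/\varepsilon)$.*

The second converts accuracy into a number of measurements, for arbitrary matrices.

**Proposition 2.** *For each integer $k\ge2$ there is $c_k>0$ such that every matrix satisfying the MDC with constant $\varepsilon\in[n^{-(k-1)/2},1/2]$ has $m\ge c_kn/\varepsilon^2$ rows. One may take $c_2=1/13$.*

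**Corollary 1.** *Fix $\alpha\in(0,1]$. Suppose that, for every matrix and signal, the MDC with constant $\varepsilon_n$ implies recovery from a random start with probability at least $1/2$. Then, for large $n$, we have $\varepsilon_n<n^{-1/2}\log^{40}n$, and every matrix to which this guarantee applies has*

$$m\ge\frac{n^2}{13\log^{80}n}.$$

The corollary follows from Theorem 1 and Proposition 2, since the MDC weakens as its constant grows. In the other direction, Proposition 1 and [3, Proposition 1] give such a guarantee for Gaussian matrices with $O(n^2\log n)$ rows.

We now describe the construction. The Gaussian population objective has a sphere of saddle points, $\{x\perp x_*:\|x\|=2/\pi\}$. Near this sphere, the correlation $s_t=\langle x_t,x_*\rangle$ is multiplied by $1+\alpha$ at each step. Removing an $\varepsilon$-fraction of the measurements can turn an $\varepsilon$-neighborhood of one saddle into a trap. However, a random start is far from the trap, and the MDC limits the speed along the sphere to $O(\varepsilon)$. The iterates must therefore survive the instability for about $1/\varepsilon$ steps. Adding rows does not supply a direct restoring force, because $f$ is a quadratic minus the convex function $\langle y,|Ax|\rangle$.

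We use delayed feedback instead. An added row acts as a switch: it pushes the iterate by a fixed vector once a hyperplane is crossed. We arrange for a steady stream of unused coordinates to cross such hyperplanes. A fraction of them proportional to $|s_t|$ is marked with the sign of $s_t$, and one or two steps later the marked coordinates push on the correlation. The resulting dynamics are approximately

$$s_{t+1}=3\rho\,s_t-3\rho^2s_{t-1}+\rho^3s_{t-2},\qquad\rho:=\frac{1+\alpha}{3}\le\frac23. \tag{3}$$

The characteristic polynomial is $(z-\rho)^3$, so this recursion is stable. The feedback keeps $|s_t|$ below roughly $1/(t\sqrt n)$. Later switches can therefore be weaker, and their total effect on the MDC is a harmonic sum.

**Discussion.** Stabilization by delayed feedback is a classical idea; see, for example, [4]. What is new here is its realization inside a fixed Amplitude Flow objective, from a random start and at nearly the smallest possible MDC constant. Proposition 2 uses the positive-definite kernel argument behind the Welch bounds [8].

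The matrix in Theorem 1 depends on $x_*$ and $\alpha$. The theorem limits what follows from the MDC and makes no claim of failure for Gaussian matrices. We have not optimized the exponents $40$ and $11$, and we do not know whether the logarithmic factor can be removed.

## 2 Proof Technique

Fix $\alpha$. By rotation invariance, take $x_*=e_1$. We write $x(k)$ for the $k$-th coordinate of $x$, and

$$x=(s,r,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2},\qquad u=(0,r,w).$$

In the proof of Theorem 1, $n$ is large and the symbols $O,o,\lesssim,\asymp$ depend only on $\alpha$. In particular, they are uniform in time and in all indices.

**Parameters.** Set

$$N=\log n,\quad\delta=\frac{N^{39}}{\sqrt n},\quad\beta=\frac2\pi(1-\delta),\quad\mu=\alpha\beta\delta,\quad K=N^{30},\quad\nu=\frac{K}{\mu\sqrt n},\quad\tau_0=(\log N)^{0.9}.$$

Thus $\nu\asymp N^{-9}$. Let $D=\operatorname{diag}(1,\delta,1,\dots,1)$. Define a function $L$ and a number $\Theta_*$ by

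$$L(\theta)=\beta^{-1}\sqrt{1+\nu^2e^{2\mu\theta}},\qquad\nu e^{\mu\Theta_*}=\frac1{\delta\tau_0}.$$

Below we rescale time. Then $L(\theta)$ is the duration of one step at time $\theta$, and $\Theta_*$ is the time at which the iterates approach the trap.

There is one *group* for each $i\ge0$ with $\tau_i:=\tau_0(1+N^{-3})^i\le\Theta_*$. It supplies the feedback near time $\tau_i$. Put

$$L_i=L(\tau_i),\quad v_i=\min\Big(\tau_i^{-1/3},\frac{N^2}{\tau_i}\Big),\quad n_i=\Big\lceil\frac{N^{11}\tau_i}{L_i}\Big\rceil,\quad\kappa_i=\frac{N^{13}}{\sqrt{\tau_i}},\quad R_i=6\sqrt{\log(N\tau_i)}.$$

Since $\Theta_*\asymp N/\delta=o(\sqrt n)$, there are at most $N^4$ groups, and $\sum_in_i=o(n)$. We may therefore assign to group $i$ two coordinates $p_i,q_i$ and two sets $J_{i,1},J_{i,2}$ of $n_i$ *memory coordinates* each. All these coordinates are distinct and larger than $4$.

**Switches.** A *switch* is a vector $g$. It is *on* at $x$ if $\langle g,x\rangle>0$. We use the following switches.

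1. Two *starters*. With $\bar\lambda=1-\alpha+2\alpha/\pi$ and matching signs, they are
$$\pm e_1+\bar\lambda N^{16}\Big(\pm N^3e_4-e_3-\sum_ie_{p_i}\Big)-\sum_i\kappa_ie_{q_i}.$$

2. Two *fuses* for each group,
$$\pm\frac{e_1}{N^4\tau_i}+\frac{\kappa_i}2\Big(e_{p_i}+\frac{4N^{16}}{K\tau_i}e_3\Big).$$

3. Two *triggers* for each group,
$$\pm\frac{e_1}{N^4\tau_i}+\frac{\kappa_i}2\Big(e_{p_i}+e_{q_i}+\frac1K\Big(\frac{2N^{16}}{\tau_i}-\frac{\kappa_i}2\Big)e_3\Big).$$

4. Five *memory switches* for each $j\in J_{i,d}$,
$$v_i\omega_k\Big(\gamma_ke_1+e_j+\frac{2v_i}{\kappa_i}e_{q_i}-\frac{v_i}K\Big(1+\frac{z_kL_i}{\tau_i}\Big)e_3\Big),\qquad k=1,\dots,5.$$

With $b_1=-3\rho^2$ and $b_2=\rho^3$, the coefficients in the last formula are:

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\omega_k$ | $5$ | $10$ | $N^8$ | $N^8$ | $N^8$ |
| $\gamma_k$ | $2N^{-9}$ | $-N^{-9}$ | $\frac23b_dN^{-13}$ | $-\frac43b_dN^{-13}$ | $\frac23b_dN^{-13}$ |
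| $z_k$ | $0$ | $0$ | $16d-12$ | $16d-8$ | $16d-2$ |

Note that $\omega_1\gamma_1+\omega_2\gamma_2=0$ and $\sum_{k=3}^5\omega_k\gamma_k=0$. Finally, writing $g'=g-g(1)e_1$, define two *drivers* by sums over the switches:

$$h^\pm=\pm N^{25}e_1+\frac K2(e_2+e_3)+\frac12\sum_{g:\ \pm g(1)<0}g'.$$

The drivers make coordinate $3$ a clock. The starters, fuses and triggers set $q_i$ in motion at time $\tau_i/2$. Memory switches 1 and 2 record the correlation, and switches 3, 4 and 5 return it after $d$ steps.

These vectors can be built into a matrix satisfying the MDC.

**Proposition 3.** *There is a matrix $A$ with at most $n^{11}$ rows, all nonzero, that satisfies the MDC with constant $5\delta$ and has the following properties. Its rows include multiples of all switches and drivers, and $I_n-\alpha A^{\mathrm T}A$ is invertible. If $\|x\|\le2$, $u\ne0$, and $x$ is orthogonal to no row, then the next iterate is*

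$$\begin{aligned}
s^+&=(1-\alpha+O(\delta))s+\alpha\beta H\Big(\frac s{\|u\|}\Big)-\mu H\Big(\frac s{\|Du\|}\Big)+\frac{U(1)}{\sqrt n},\\
r^+&=\lambda r+\mu(1-\delta^2)\frac{\|Du\|}{\|Dx\|^2}\,r+\frac{U(2)}{\sqrt n},\\
w^+&=\lambda w+\frac{(U(k))_{k\ge3}}{\sqrt n},
\end{aligned} \tag{4}$$

*where*

$$H(z)=\arctan z+\frac z{1+z^2},\qquad\lambda=\lambda(x)=1-\alpha+\alpha\beta\frac{\|u\|}{\|x\|^2}-\mu\frac{\|Du\|}{\|Dx\|^2}.$$

*The vector $U$ satisfies $\|U\|\lesssim K$. If both $\langle h^\pm,x\rangle>0$, then*

$$U=K(e_2+e_3)+\sum_{g\text{ on at }x}g+O(n^{-3/2}). \tag{5}$$

We next isolate what is needed from the initial point. Let $\Gamma$ be the standard Gaussian measure on $\mathbb R$, with density $\varphi$.

**Definition 1.** The point $x_0$ is **typical** if $X_0=\sqrt n\,x_0$ satisfies the following.

- **(T1)** We have $|\|X_0\|-\sqrt n|\le N$. The coordinates $1,2,3,4,p_i,q_i$ of $X_0$ are at most $\tau_0$ in absolute value, and $|X_0(j)|\le R_i$ for all $j\in J_{i,d}$.
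- **(T2)** Exactly one starter is on at $x_0$, and $\langle h^+,x_0\rangle\langle h^-,x_0\rangle>0$.
- **(T3)** For all $i,d$ and every interval $I$,
$$\big|\#\{j\in J_{i,d}:X_0(j)\in I\}-n_i\Gamma(I)\big|\le N^{-1/2}n_i\Gamma(I)+N^2.$$
- **(T4)** No iterate is orthogonal to a row of $A$.

**Proposition 4.** *The point $x_0\sim\mathcal N(0,I_n/n)$ is typical with probability $1-O(1/N)$.*

Fix a typical $x_0$. Negating $x_0$ preserves typicality and negates the whole trajectory, so we may assume that both $\langle h^\pm,x_0\rangle>0$. We divide out the common factor $\lambda$ in (4) by setting

$$\lambda_t=\lambda(x_t),\qquad\Lambda_t=\prod_{k<t}\lambda_k,\qquad\ell_t=\frac1{\Lambda_{t+1}},\qquad\Theta_t=\sum_{k<t}\ell_k,\qquad X_t=\frac{\sqrt n\,x_t}{\Lambda_t}.$$

The quantity to be controlled is

$$\sigma_t=\sqrt n\,(1+\Theta_t)\,s_t,\qquad\sigma_{-1}=\sigma_{-2}=0.$$

Call a time $t$ **regular** if $\lambda_k>0$ for all $k<t$, if $\Theta_t<\Theta_*$, and if $|\sigma_k|\le N$ for all $k\le t$. Time $0$ is regular, and so is every time preceding a regular time.

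The following three lemmas describe the motion along the saddle sphere, the feedback, and the trap.

**Lemma 1.** *If $t$ is regular, then both $\langle h^\pm,x_t\rangle>0$, and*

$$\lambda_t\asymp1,\qquad\ell_t\asymp L(\Theta_t)\asymp\frac1{\|w_t\|},$$

$$\|u_t\|=\beta+(1-\beta)(1-\alpha)^t+O(\delta),\qquad\frac{r_t}{\Lambda_t}+\nu=(1+o(1))\nu e^{\mu\Theta_t}.$$

*If also $\Theta_t\ge\tau_0/2$, then $\|u_t\|=\beta+o(1)$, $\lambda_t=1+o(1)$, and $\ell_t=(1+o(1))L(\Theta_t)$.*

**Lemma 2.** *If $t$ is regular, then*

$$\sigma_{t+1}=a_{0,t}\sigma_t+a_{1,t}\sigma_{t-1}+a_{2,t}\sigma_{t-2}+O(\sqrt N).$$

*The coefficients are $O(1)$. If $\Theta_t\ge3\tau_0$, they equal $(3\rho,-3\rho^2,\rho^3)+o(1)$.*

**Lemma 3.** *If $r_T=\beta+O(\delta)$, $\|w_T\|\lesssim\tau_0\delta$, and $|s_T|\lesssim N^{-9}\delta$, then $|s_t|\le\delta$ for all $t\ge T$.*

**Theorem 2 (Deterministic trapping).** *If $x_0$ is typical, then $|s_t|\le\delta$ for all $t\ge0$.*

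*Proof.* Let $t$ be regular. The companion matrix of (3) has spectral radius at most $2/3$. Hence, in a suitable norm on $\mathbb R^3$, every sufficiently close matrix has operator norm at most $3/4$.

Since $\ell_k\gtrsim1$, only $O(\tau_0)$ times have $\Theta_k<3\tau_0$. Apply Lemma 2 to the vector $(\sigma_k,\sigma_{k-1},\sigma_{k-2})$. Up to an additive error $O(\sqrt N)$ per step, its norm grows by a bounded factor at each of those times and contracts afterwards. As $|\sigma_0|\le\tau_0$, we obtain

$$|\sigma_{t+1}|\le e^{O(\tau_0)}\sqrt N<N.$$

So $t+1$ is regular unless $\Theta_{t+1}\ge\Theta_*$.

Let $T$ be the last regular time, which is finite because $\ell_t\gtrsim1$. For $t\le T$ we have $|s_t|\le N/\sqrt n\le\delta$. Moreover,

$$\Theta_*-\Theta_T\le\ell_T\lesssim\frac1{\delta\tau_0},$$

so $L(\Theta_T)\asymp1/(\delta\tau_0)$. Lemma 1 gives $\|w_T\|\lesssim\tau_0\delta$ and $r_T>0$. Since $\ell_t\lesssim1$ while $\Theta_t\le1/\mu$, we have $T\gtrsim1/\mu$, and hence $r_T=\beta+O(\delta)$. Finally, $|s_T|\lesssim N/(\sqrt n\,\Theta_*)\lesssim\delta/\sqrt n$. Lemma 3 now applies. $\square$

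Since $5\delta\le N^{40}/\sqrt n$, Theorem 1 follows from Theorem 2 and Propositions 3 and 4. The proof of Proposition 4 shows that (T4) holds almost surely, which gives the assertion about differentiability.

## 3 Proofs

We first record some consequences of the choice of parameters. The function $L$ is convex, with $L(0)\asymp1$ and $L(\Theta_*)\asymp1/(\delta\tau_0)$. Therefore, on $[0,\Theta_*]$,

$$1\le L(\theta)\lesssim1+\frac\theta{\tau_0},\qquad\mu L(\theta)\lesssim\frac1{\tau_0},\qquad0\le(\log L)'\le\mu. \tag{6}$$

In particular, $L_i=o(\tau_i)$. From the definitions,

$$\tau_0^{2/3}\le v_i\tau_i\le N^2,\qquad n_iv_i\lesssim\frac{N^{13}}{L_i},\qquad R_i\lesssim\sqrt N,\qquad\frac{R_i}{v_i}=o\big(\min(\tau_i,1/\mu)\big). \tag{7}$$

For the last estimate, use $\tau_0^{2/3}=(\log N)^{0.6}$ and $1/v_i\le\Theta_*/N^2\lesssim1/(\mu N)$. We also have

$$\Delta_i:=\tau_iN^{-3}+L(\tau_i/2)=o(1/v_i). \tag{8}$$

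Indeed, if $\tau_i\le1/\mu$, then $L(\tau_i/2)=O(1)$ and $v_i\le\tau_0^{-1/3}$. Otherwise, $L(\tau_i/2)\lesssim n^{1/4}$ and $v_i\le N^2\mu$.

Let $G(x):=\Phi_{x,e_1}e_1$. The formula for $\Phi$ in [3, Definition 1] gives

$$G(x)=\frac{\pi-2\theta}{\pi}e_1+\frac{2\sin\theta}{\pi}\frac x{\|x\|},\qquad\theta=\angle(x,e_1).$$

For $u\neq0$, this reads

$$G(x)=\frac2\pi\Big(H\Big(\frac s{\|u\|}\Big)e_1+\frac{\|u\|}{\|x\|^2}u\Big). \tag{9}$$

We will also use $\|\Phi_{x,x'}\|\le1$, which follows from Cauchy–Schwarz.

### 3.1 The matrix and the initial point

*Proof of Proposition 3.* We stack three blocks.

The first block $A^{\rm bg}$ is a thinned Gaussian matrix. For $a\sim\mathcal N(0,I_n)$, put

$$\psi(a)=(1-\delta)\Big(1-e^{-(\delta^{-2}-1)a(2)^2/2}\Big)\in[0,1].$$

The law of $Da$ has density $\delta^{-1}e^{-(\delta^{-2}-1)a(2)^2/2}$ with respect to the law of $a$. Hence

$$\mathbb E\big[\psi(a)\operatorname{sgn}\langle a,x\rangle\operatorname{sgn}\langle a,x'\rangle aa^{\mathrm T}\big]=\Psi_{x,x'}:=(1-\delta)\big(\Phi_{x,x'}-\delta D\Phi_{Dx,Dx'}D\big).$$

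Take $m_0=n^{10}$ independent rows distributed as $\sqrt{\psi(a)/m_0}\,a$. As $x$ varies, these rows produce at most $(Cm_0)^n$ sign patterns. By symmetrization and the maximal inequality for finitely many Rademacher sums, the supremum over $x,x'$ of the absolute value of each entry of $(A^{\rm bg}_x)^{\mathrm T}A^{\rm bg}_{x'}-\Psi_{x,x'}$ has expectation $O(\sqrt{n\log m_0/m_0})$. Summing over the $n^2$ entries, we can fix a realization with nonzero rows such that

$$\big\|(A^{\rm bg}_x)^{\mathrm T}A^{\rm bg}_{x'}-\Psi_{x,x'}\big\|\le n^{-2}\qquad\text{for all }x,x'. \tag{10}$$

The second block $A^{\rm sw}$ has the rows

$$\frac g{\sqrt{2\alpha\sqrt n\,|g(1)|}}\quad\text{for each switch }g,\qquad\text{and}\qquad\frac{h^\pm}{\sqrt{\alpha\sqrt n\,N^{25}}}.$$

A memory switch has $\|g\|\lesssim v_iN^8$ and $\|g\|^2/|g(1)|\lesssim v_iN^{21}$. The corresponding bounds are $N^{13}$ and $N^{30}$ for a fuse or trigger, and $N^{19}$ and $N^{38}$ for a starter. By (7),

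$$\sum_g\|g\|\lesssim N^{25},\qquad\sum_g\frac{\|g\|^2}{|g(1)|}\lesssim N^{38}. \tag{11}$$

Since $\|h^\pm\|\lesssim K$, it follows that $\|A^{\rm sw}\|_F^2\lesssim N^{38}/\sqrt n=\delta/N$.

The component of $(A^{\rm sw})^{\mathrm T}A^{\rm sw}e_1$ orthogonal to $e_1$ is

$$\frac1{\alpha\sqrt n}\Big(\frac12\sum_g\operatorname{sgn}(g(1))\,g'+(h^+)'-(h^-)'\Big)=0.$$

Moreover,

$$\alpha\sqrt n\,(A^{\rm sw}_x)^{\mathrm T}|A^{\rm sw}e_1|=\frac12\sum_g\operatorname{sgn}\langle g,x\rangle\,g+\sum_\pm\operatorname{sgn}\langle h^\pm,x\rangle\,h^\pm. \tag{12}$$

This vector has norm $O(K)$. Since $\sum_gg(1)=0$, it equals $K(e_2+e_3)+\sum_{g\text{ on}}g$ whenever both $\langle h^\pm,x\rangle>0$ and $x$ is orthogonal to no switch.

The third block has $n-1$ rows orthogonal to $e_1$. Its Gram matrix is chosen to be the compression to $e_1^\perp$ of

$$I_n-(1-\delta)(I_n-\delta D^2)-(A^{\rm sw})^{\mathrm T}A^{\rm sw}.$$

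This is possible because the eigenvalues of that compression lie in $[\delta/2,2\delta]$. The measurements of $x_*$ from these rows are zero.

The stacked matrix satisfies the MDC with constant at most $(2\delta+n^{-2})+o(\delta)+2\delta$, and

$$A^{\mathrm T}A=\operatorname{diag}(1+O(\delta),1,\dots,1)+O(n^{-2}).$$

If $x$ is orthogonal to no row, then $\nabla f(x)=A^{\mathrm T}Ax-A_x^{\mathrm T}A_{e_1}e_1$. Also $\Psi_{x,e_1}e_1=(1-\delta)(G(x)-\delta DG(Dx))$. Equations (4) and (5) now follow from (9), (10) and (12).

Finally, multiply $A$ by a number in $[1,1+n^{-3}]$ chosen so that $I_n-\alpha A^{\mathrm T}A$ is invertible. The error terms absorb this change. $\square$

*Proof of Proposition 4.* Gaussian tail bounds and a union bound show that (T1) fails with probability

$$O\Big(e^{-cN^2}+N^4e^{-\tau_0^2/2}+\sum_in_i(N\tau_i)^{-18}\Big)=O(N^{-3}).$$

The angle between one starter and the negative of the other is $O(1/N)$. By (11), the angle between the drivers is $O(N^{-5})$. So (T2) fails with probability $O(1/N)$.

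For (T3), first consider intervals whose endpoints are Gaussian quantiles of orders $l/n_i$. By Bernstein's inequality and a union bound, all their counts deviate by $O(\sqrt{Nn_i\Gamma(I)}+N)$, except with probability $1/n$. Every interval lies between two such intervals, the smaller possibly empty, whose expected counts differ by at most $2$. The arithmetic–geometric mean inequality then gives (T3).

On each open cell cut out by the rows of $A$, the update is an invertible affine map. By induction, every $x_t$ has a density. Thus (T4) holds almost surely. $\square$

### 3.2 Motion along the saddle sphere

Whenever both $\langle h^\pm,x_t\rangle>0$, equations (4) and (5) give

$$X_{t+1}(k)=X_t(k)+\ell_t\Big(K\mathbb 1_{\{k=3\}}+\sum_{g\text{ on at }x_t}g(k)+O(n^{-3/2})\Big),\qquad k\ge3. \tag{13}$$

*Proof of Lemma 1.* We use induction on $t$. The estimates at earlier times are needed only up to fixed constant factors, so the constants do not grow during the induction.

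By (4), the bound $\|U\|\lesssim K$, and (T1),

$$\|w_t\|/\Lambda_t=\|w_0\|+O(K\Theta_*/\sqrt n)=1+O(N^{-8}). \tag{14}$$

For $k<t$, regularity gives $|s_k|\le N/\sqrt n$. Hence (4) gives $\|u_{k+1}\|=(1-\alpha)\|u_k\|+\alpha\beta+O(\delta)$, which proves the formula for $\|u_t\|$.

Put $Y_k=r_k/\Lambda_k+\nu$, so that $Y_0=(1+o(1))\nu$. For $k<t$, the induction hypothesis and (6) give

$$|s_k|/\Lambda_k\lesssim N/\sqrt n,\qquad|r_k|/\Lambda_k\lesssim Y_k,\qquad\ell_k\lesssim1+Y_k,\qquad\delta Y_k\lesssim1/\tau_0.$$

No switch has an $e_2$ component, and $K/\sqrt n=\mu\nu$. The second line of (4), together with (14), therefore becomes

$$Y_{k+1}=Y_k\Big(1+\mu\ell_k\big(1+O(N^{-8}+\delta^2Y_k^2)\big)\Big).$$

In particular, $Y_k$ is increasing, and $\sum_{k<t}\mu\ell_kY_k\lesssim Y_t\lesssim1/(\delta\tau_0)$. Taking logarithms and summing,

$$\Big|\log\frac{Y_t}{Y_0}-\mu\Theta_t\Big|\lesssim\sum_{k<t}\mu\ell_k(N^{-8}+\delta Y_k)\lesssim N^{-7}+\frac1{\tau_0}.$$

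This proves the formula for $r_t/\Lambda_t$.

Combining that formula with (14) gives $\|u_t\|/\Lambda_t=(1+o(1))\beta L(\Theta_t)$. Thus $\|w_t\|\asymp1/L(\Theta_t)\gtrsim\delta\tau_0$, and so

$$\lambda_t=1-\alpha+\alpha\beta/\|u_t\|+o(1).$$

The claims about $\lambda_t$ and $\ell_t=1/(\lambda_t\Lambda_t)$ follow. For their sharper forms, note that $\Theta_t\ge\tau_0/2$ forces $t\gtrsim\tau_0$ by (6), and hence $\|u_t\|=\beta+o(1)$.

It remains to check the drivers when $t\ge1$. We have $\Theta_t\gtrsim1$, $|X_t(1)|\lesssim N$, and $X_t(2)\ge X_0(2)$. By (4), (5) and (11),

$$X_t-X_0=(X_t(2)-X_0(2))e_2+K\Theta_te_3+O(N^{25}\Theta_t).$$

Also $h^\pm=\frac K2(e_2+e_3)+O(N^{25})$, with second coordinate exactly $K/2$. Therefore $\langle h^\pm,X_t-X_0\rangle\ge K^2\Theta_t/2-O(KN^{25}\Theta_t)>0$. $\square$

### 3.3 The switches implement delayed feedback

This section proves Lemma 2. All times considered are regular. If a time defined below is not reached while the trajectory is regular, the assertions about it and about later times are vacuous.

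Write $S_t=X_t(1)$ and $\hat\Theta_t=X_t(3)/K$. By Lemma 1, (6), (11) and (13),

$$|S_t|\lesssim\frac{N\ell_t}{1+\Theta_t}\lesssim N,\qquad|\hat\Theta_0|\le N^{-29},\qquad\hat\Theta_{t+1}-\hat\Theta_t=\ell_t(1+O(N^{-5})). \tag{15}$$

We also have $\ell_{t+1}\asymp\ell_t$, $\mu\ell_t=o(1)$, and $\ell_t\lesssim1+\Theta_t/\tau_0$. In any one coordinate, the errors in (13) sum to at most $1/n$.

Let $F_t=\sum_{g\text{ on at }x_t}g(1)$ be the total push on the correlation. Since $H(z)=2z+O(z^3)$ and $\|Du_t\|\gtrsim\delta\tau_0$, the first line of (4) reads

$$\sqrt n\,s_{t+1}=\rho_t\sqrt n\,s_t+F_t+O(n^{-3/2}). \tag{16}$$

Here $\rho_t=O(1)$, and $\rho_t=1+\alpha+o(1)$ once $\Theta_t\ge\tau_0/2$. Our task is to compute $F_t$.

**Step 1: Timing.** At time $0$ exactly one starter is on, and $\lambda_0=\bar\lambda+O(\delta)$. Hence

$$X_1(p_i)=-N^{16}+O(N^{13}),\qquad X_1(q_i)=O(N^{13}),\qquad X_1(4)=O(N^{19}).$$

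All other switches have nonnegative entries at $p_i,q_i$ and a zero entry at $4$. By induction, the inner product of either starter with $X_t$ is at most $O(N^{38})-cN^{16}K<0$ for $t\ge1$. So the starters stay off from time $1$ onwards.

Fix a group $i$. Let $\kappa_i\chi_t$ be the sum of the $q_i$-entries of the starters and triggers that are on at time $t$. By (7), the $q_i$-entries of all memory switches sum to $O(n_iv_i^2N^8/\kappa_i)=O(\kappa_iN^{-3})$. Therefore

$$X_{t+1}(q_i)-X_t(q_i)=\kappa_i\ell_t(\chi_t+O(N^{-3})). \tag{17}$$

The states of the fuses and the triggers are decided, respectively, by

$$V_t=X_t(p_i)+\frac{4N^{16}}{\tau_i}\hat\Theta_t,\qquad V'_t=X_t(p_i)+X_t(q_i)+\Big(\frac{2N^{16}}{\tau_i}-\frac{\kappa_i}2\Big)\hat\Theta_t.$$

The thresholds are $\pm2S_t/(N^4\tau_i\kappa_i)$. They are both $O(1)$ and $o(\kappa_i\ell_t)$.

From time $1$ until one of these four switches comes on,

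$$\begin{aligned}
V_t&=N^{16}(4\Theta_t/\tau_i-1)+O(N^{13}),\\
V'_t&=N^{16}(2\Theta_t/\tau_i-1)-\kappa_i\Theta_t\big(\tfrac12+O(N^{-3})\big)+O(N^{13}).
\end{aligned}$$

So a fuse comes on first, when $\Theta_t=\tau_i/4+O(\Delta_i)$. While a fuse is on, $V_t$ increases by at least $\kappa_i\ell_t/3$ per step. Both fuses are therefore on at all later times.

From then until a trigger comes on, (13) and (17) give

$$V'_t=\Big(\frac{2N^{16}}{\tau_i}+\frac{\kappa_i}2\Big)\Big(\Theta_t-\frac{\tau_i}2+O(\Delta_i)\Big).$$

Hence a trigger comes on at a time $T_i$ with $\Theta_{T_i}=\tau_i/2+O(\Delta_i)$. As with the fuses, both triggers are on at all later times. In summary,

$$\chi_0\in[-1,0],\qquad\chi_t=0\ \ (1\le t<T_i),\qquad\chi_{T_i}\in\{\tfrac12,1\},\qquad\chi_t=1\ \ (t>T_i).$$

A pair of fuses or triggers contributes to $F_t$ only when its members disagree, which requires $\Theta_t\le\tau_i$. So the starters, fuses and triggers of all groups together contribute $O(1/(1+\Theta_t))$.

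Define the moving offset $B_{i,t}=v_i(2X_t(q_i)/\kappa_i-\hat\Theta_t)$. By (T1), $B_{i,0}=o(1)$. From (15), (17) and (8) we get

$$\begin{aligned}
B_{i,t+1}-B_{i,t}&=v_i\ell_t(2\chi_t-1+O(N^{-3})),\\
B_{i,t}&=v_i\max(-\Theta_t,\Theta_t-\tau_i)+o(1+\Theta_t/\tau_i).
\end{aligned} \tag{18}$$

Switch $k$ of a memory coordinate $j\in J_{i,d}$ is on exactly when its *margin*

$$W_{k,t}=X_t(j)+B_{i,t}-z_kv_iL_i\hat\Theta_t/\tau_i+\gamma_kS_t \tag{19}$$

is positive.

**Step 2: Memory coordinates do not cluster.** For every time $t$ and interval $I$,

$$\#\{j\in J_{i,d}:X_t(j)\in I\}\lesssim n_i|I|+N^2. \tag{20}$$

To see this, note from (13) and (19) that the increment of $X_t(j)$ is a nondecreasing function of $X_t(j)$, apart from the error term. This function is the same for all $j\in J_{i,d}$. If $X_0(j)-X_0(j')>2/n$, induction therefore gives

$$X_t(j)-X_t(j')\ge X_0(j)-X_0(j')-2/n.$$

The coordinates lying in $I$ at time $t$ thus began in an interval of length at most $|I|+2/n$. Now apply (T3).

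**Step 3: Groups have little effect at early times.** Let $t_i$ be the first time with $1+\Theta_t\ge N^{-7}\tau_i$. Call $t$ *early* for group $i$ if $t\le t_i$ or $\Theta_t\le2\Theta_{t_i}$. At an early time, either $t=0$ or $1+\Theta_t\lesssim N^{-7}\tau_i$.

A memory coordinate contributes to $F_t$ in only two situations.

- Its switches 1 and 2 disagree. Then $X_t(j)$ lies in an interval of length $3N^{-9}|S_t|$, and these switches contribute $O(v_iN^{-9})$.
- Its switches 3, 4 and 5 do not all agree. Then $X_t(j)$ lies in an interval of length $O(N^{-13}|S_t|+v_iL_i|\hat\Theta_t|/\tau_i)$, and these switches contribute $O(v_iN^{-5})$.

By (20), the memory switches of group $i$ contribute at most a constant times

$$n_iv_iN^{-18}|S_t|+n_iv_i^2N^{-5}L_i|\hat\Theta_t|/\tau_i+v_iN^{-3}.$$

Suppose $t$ is early, and multiply this bound by $1+\Theta_t$. By (7), (15) and $\ell_t\lesssim L_i$, the first term becomes $O(N^{-4})$. The second becomes

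$$O\big(N^{10}|\hat\Theta_t|(1+\Theta_t)/\tau_i^2\big)=O(N^{-4}).$$

The third becomes $O(N^{-8})$ if $t\ge1$. If $t=0$, we instead use $\sum_iv_i\le\sum_i\tau_i^{-1/3}\lesssim N^3$. Thus all groups for which $t$ is early together contribute $O(1/(1+\Theta_t))$ to $F_t$.

For $t\ge t_i$, (15) gives $N^{-9}|S_t|=o(v_i\ell_t)$. Since $L_i=o(\tau_i)$, all five margins of a coordinate then satisfy

$$W_{k,t+1}-W_{k,t}=v_i\ell_t\Big(2\chi_t-1+\sum_{k'\text{ on}}\omega_{k'}+o(1)\Big). \tag{21}$$

Suppose some switch of $j$ is on at time $t_i$. Since $2\chi_t-1\ge-3$ and every $\omega_k\ge5$, all its margins increase by at least $v_i\ell_t$ at every subsequent step. At time $t_i$ they differ from one another by $o(v_i(\ell_{t_i}+\Theta_{t_i}))$. A time that is not early has $\Theta_t-\Theta_{t_i}\ge\max(\ell_{t_i},\Theta_{t_i})$. At such a time all five switches are on, and $j$ contributes nothing.

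Call the remaining coordinates *fresh*. By (21), all their switches stay off from time $t_i$ through time $T_i$.

For $t\le t_i$, equation (19) reads $W_{k,t}=X_t(j)+o(1)$. Also, memory coordinates never decrease, apart from the errors in (13). So there is $\epsilon'=o(1)$ with the following two properties:

- **(a)** If $X_0(j)<-\epsilon'$, then $j$ is fresh and $X_{t_i}(j)=X_0(j)+O(1/n)$.
- **(b)** Every other fresh $j$ has $|X_{t_i}(j)|\le2\epsilon'$.

**Step 4: Recording and returning the correlation.** Say that a fresh coordinate $j\in J_{i,d}$ *arrives* at the first time $t>T_i$ at which one of its switches is on. Until then it rests, up to $O(1/n)$, at a value in $[-R_i-o(1),o(1)]$.

For $t\ge1$, the largest of the five margins is $W_{1,t}$ or $W_{2,t}$. At arrival we therefore have $B_{i,t}\ge-o(1)$ and $B_{i,t-1}\le R_i+o(1)$. By (18), $\Theta_t\ge\tau_i-o(1/v_i)$ and $\Theta_{t-1}\le\tau_i+2R_i/v_i$. Using (6), (7) and Lemma 1, we conclude that for $t-1\le t'\le t+3$,

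$$\Theta_{t'}=\tau_i+o(\min(\tau_i,1/\mu)),\qquad\ell_{t'}=(1+o(1))L_i,\qquad\chi_{t'}=1.$$

During these steps, use the position $\zeta=(X_{t'}(j)+B_{i,t'})/(v_iL_i)$. Switch $k$ is on when $\zeta>z_k+o(1)$. Each step increases $\zeta$ by

$$(1+o(1))\Big(1+\sum_{k\text{ on}}\omega_k\Big).$$

At arrival, $-o(1)\le\zeta\le1+o(1)$, so switches 3, 4 and 5 are off. If exactly one of switches 1 and 2 is on, call $j$ *marked at time $t$*; in that case $\zeta=o(1)$. Up to $o(1)$, the three possibilities are as follows.

| On at time $t$ | $\zeta$ at $t+1$ | $\zeta$ at $t+d$ | On at $t+d$ | Contribution to $F_{t+d}$ |
|---|---|---|---|---|
| 1 only, so $S_t>0$ | $6$ | $16d-10$ | 1, 2, 3 | $\frac23b_dv_iN^{-5}$ |
| 2 only, so $S_t<0$ | $11$ | $16d-5$ | 1, 2, 3, 4 | $-\frac23b_dv_iN^{-5}$ |
| 1 and 2 | in $[16,17]$ | in $[16d,16d+1]$ | all | $0$ |

If $d=2$, then exactly switches 1 and 2 are on at time $t+1$, because $17<z_3=20$. Their contributions cancel. After time $t+d$, all five switches are on permanently, since $\omega_3=N^8$.

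So, outside early times, an unmarked fresh coordinate contributes nothing. A coordinate marked at time $t$ contributes only

$$10v_iN^{-9}\operatorname{sgn}(S_t)\ \text{ to }F_t\qquad\text{and}\qquad\tfrac23b_dv_iN^{-5}\operatorname{sgn}(S_t)\ \text{ to }F_{t+d}. \tag{22}$$

**Step 5: Counting marked coordinates.** Fix $t$ and $d$. Let $M_i$ be the number of coordinates in $J_{i,d}$ marked at time $t$, and put $\eta_i=v_i(\Theta_t-\tau_i)$.

Switches 1 and 2 disagree when $X_t(j)$ lies in the interval $I_i$ with endpoints $-B_{i,t}-2N^{-9}S_t$ and $-B_{i,t}+N^{-9}S_t$. Its length is $3N^{-9}|S_t|=o(1)$. By Step 4 and (18), $M_i=0$ unless $-1\le\eta_i\le R_i+1$. Call such groups *active*.

For an active group, $\tau_i=\Theta_t+o(\min(\Theta_t,1/\mu))$, $t>T_i+1$, and $I_i$ lies within $o(1)$ of $-\eta_i$. By (21), after time $T_i$ the margins of a resting coordinate increase by $(1+o(1))v_i\ell_{t'}$ at step $t'$. On the other hand, $|I_i|=o(v_i\ell_{t-1})$. A fresh coordinate whose resting value lies in $I_i$ therefore cannot have arrived before time $t$.

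Hence $M_i$ counts the fresh coordinates with resting value in $I_i$, up to changes of $O(1/n)$ in its endpoints. By (a), (b), (20) and (T3), there is $\epsilon''=o(1)$ such that

$$M_i=\begin{cases}
0,&\eta_i<-\epsilon'',\\
O(n_i|I_i|+N^2),&|\eta_i|\le\epsilon'',\\
(1+o(1))\,n_i|I_i|\,\varphi(\eta_i+o(1))+O(N^2),&\eta_i>\epsilon''.
\end{cases} \tag{23}$$

We now sum over the active groups. Put $\xi_i=v_i\tau_iN^{-3}\le1/N$. In the range $\tau_i=(1+o(1))\Theta_t$, the points $\eta_i$ form a grid with spacing $\eta_i-\eta_{i+1}=(1+o(1))\xi_i$. Since $R_i\lesssim\sqrt N$, the active groups have $\sum_i\xi_i\lesssim\sqrt N$. They also satisfy

$$n_iv_i=(1+o(1))\frac{N^{14}\xi_i}{L(\Theta_t)},\qquad v_i\lesssim\frac{N^3\xi_i}{1+\Theta_t}.$$

If any group is active, Lemma 1 gives $S_t/L(\Theta_t)=(1+o(1))\sqrt n\,s_t$.

The middle case of (23) carries total grid length $o(1)$. The last case gives a bounded Riemann sum for $\varphi$. If $\Theta_t\ge2\tau_0$, the active grid covers every fixed bounded interval in $(0,\infty)$, so this Riemann sum equals $\frac12+o(1)$. Consequently,

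$$\frac23N^{-5}\operatorname{sgn}(S_t)\sum_iv_iM_i=c_{d,t}\sqrt n\,s_t+O\Big(\frac{\sqrt N}{1+\Theta_t}\Big), \tag{24}$$

where $c_{d,t}=O(1)$ always, and $c_{d,t}=1+o(1)$ if $\Theta_t\ge2\tau_0$.

By (24) and regularity, the immediate contributions in (22) total $O(N^{-3}/(1+\Theta_t))$. Adding the delayed contributions and the bounds from Steps 1 and 3 yields

$$F_t=\sum_{d=1}^2b_dc_{d,t-d}\sqrt n\,s_{t-d}+O\Big(\frac{\sqrt N}{1+\Theta_t}\Big),$$

where terms with negative times are omitted.

Insert this into (16) and multiply by $1+\Theta_{t+1}$. For $d=0,1,2$, the ratios $(1+\Theta_{t+1})/(1+\Theta_{t-d})$ are bounded. When $\Theta_t\ge3\tau_0$, they are $1+o(1)$ and $\Theta_{t-2}\ge2\tau_0$. Since $1+\alpha=3\rho$, this proves Lemma 2. $\square$

### 3.4 The trap

*Proof of Lemma 3.* Here we use only the bound $\|U\|/\sqrt n\lesssim N^{-9}\delta$. Put

$$\bar s=\frac s{\beta\delta},\qquad\bar w=\frac w{\beta\delta},\qquad P=\sqrt{1+\|\bar w\|^2}.$$

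As long as $r=\beta+O(\delta)$, $|\bar s|\le1/4$, and $\|\bar w\|\lesssim\tau_0$, equation (4) gives

$$\begin{aligned}
r^+-\beta&=(1-\alpha)(r-\beta)+o(\delta),\\
\bar s^+&=(1+\alpha)\bar s-\alpha H(\bar s/P)+O(N^{-9}),\\
\bar w^+&=\Big(1-\frac{\alpha P}{P^2+\bar s^2}\Big)\bar w+O(N^{-9}).
\end{aligned}$$

The first line preserves the bound on $r$. Since

$$\frac2{1+z^2}\le\frac{H(z)}z\le2,$$

the second gives $|\bar s^+|\le2|\bar s|+O(N^{-9})$. By the third, $\|\bar w\|$ decreases by at least $\alpha/10$ per step while $\|\bar w\|\ge1/4$.

After $O(\tau_0)$ steps we therefore have $\|\bar w\|\le1/4$. Throughout these steps, $|\bar s|\le2^{O(\tau_0)}N^{-9}<1/4$.

In the region $|\bar s|,\|\bar w\|\le1/4$, the same formulas give

$$|\bar s^+|\le(1-\alpha/2)|\bar s|+O(N^{-9}),\qquad\|\bar w^+\|\le(1-\alpha/3)\|\bar w\|+O(N^{-9}).$$

So the iterates never leave this region. $\square$

### 3.5 Accuracy $n^{-1/2}$ suffices

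*Proof of Proposition 1.* Take $x_*=e_1$ and put $c_0=10^{-8}$. We may assume $\varepsilon\le c_0/3$, since otherwise the probability bound is vacuous for large $C$. With the stated probability, $\|x_0\|\le1+c_0$ and $|s_0|\ge\varepsilon/c_0$. By symmetry, assume $s_0>0$.

At points orthogonal to no nonzero row, the MDC gives

$$\|\nabla f(x)-(x-G(x))\|\le\varepsilon(\|x\|+1).$$

Since $G$ is continuous away from $0$, limits and convex combinations extend this bound to every subgradient at $x\ne0$. As $\|G\|\le1$, the update preserves the bound $\|x_t\|\le1+c_0$ whenever $x_t\ne0$.

The first coordinate of $G(x)$ is $q(s/\|x\|)$, where

$$q(z)=\frac4\pi\int_0^z\sqrt{1-\theta^2}\,d\theta.$$

On $[0,1]$, the function $q(z)/z$ is concave, with endpoint values $4/\pi$ and $1$. Thus $q(z)\ge z(1+(1-z)/4)$. If $\varepsilon/c_0\le s_t\le1-24c_0$, it follows that

$$s_{t+1}\ge(1-\alpha)s_t+\alpha s_t\Big(1+\frac{1-s_t}4-2c_0\Big)-3\alpha\varepsilon\ge(1+\alpha c_0)s_t.$$

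Within $C\alpha^{-1}\log(1/\varepsilon)$ steps we reach $s_t>1-24c_0$. At that time $\|x_t-x_*\|^2\le51c_0<10^{-6}$, and (2) applies. $\square$

### 3.6 The number of rows

*Proof of Proposition 2.* Discard zero rows, and write the others as $\sqrt{\pi_l}\,u_l$ with $\|u_l\|=1$. The MDC at a generic $x=x'$ gives $W:=\sum_l\pi_l\ge n/2$.

Let $\varsigma$ be the uniform probability measure on the unit sphere, and define the signed measure $\mathcal D=\sum_l\pi_l\delta_{u_l}-n\varsigma$. Then

$$A_x^{\mathrm T}A_{x'}-\Phi_{x,x'}=\int\operatorname{sgn}\langle u,x\rangle\operatorname{sgn}\langle u,x'\rangle\,uu^{\mathrm T}\,d\mathcal D(u).$$

Average the squared Frobenius norm over independent standard Gaussian $x,x'$. Using $\mathbb E\operatorname{sgn}\langle u,x\rangle\operatorname{sgn}\langle u',x\rangle=\frac2\pi\arcsin\langle u,u'\rangle$, we get

$$n\varepsilon^2\ge\iint\Big(\frac2\pi\langle u,u'\rangle\arcsin\langle u,u'\rangle\Big)^2d\mathcal D(u)\,d\mathcal D(u').$$

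The integrand is a uniformly convergent series $\sum_{k\ge2}\beta_k\langle u,u'\rangle^{2k}$ with $\beta_k>0$ and $\beta_2=4/\pi^2$. Each term has nonnegative integral, since $\iint\langle u,u'\rangle^{2k}\,d\mathcal D\,d\mathcal D=\|\int u^{\otimes2k}d\mathcal D\|^2$.

Put $E_k=\int u(1)^{2k}d\varsigma\le(2k-1)!!/n^k$. Keeping only the diagonal terms between the atoms,

$$\iint\langle u,u'\rangle^{2k}\,d\mathcal D\,d\mathcal D\ge\sum_l\pi_l^2+(n^2-2nW)E_k\ge W^2\Big(\frac1m-E_k\Big).$$

Since $\varepsilon^2\ge n^{1-k}$, it follows that

$$\frac1m\le\frac{4\varepsilon^2}{\beta_kn}+\frac{(2k-1)!!}{n^k}\le\Big(\frac4{\beta_k}+(2k-1)!!\Big)\frac{\varepsilon^2}n.$$

For $k=2$, the constant is $\pi^2+3<13$. $\square$
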